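# A Direct Proof of the Suboptimality Bound for Heuristic Search Combining Feature Selection and Feature Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix can be approximated by a few of its own columns together with a few arbitrary vectors. He et al. (2019) gave a best-first search algorithm for choosing the columns. Their main theorem bounds its additive distance from the optimum, and has exact optimality as a special case. We prove this theorem, for every error criterion, by a single comparison between the returned subset and a largest generated part of an optimal subset. The proof needs no lemmas, no paths in the search graph, and no monotonicity of the heuristics. The same comparison improves the known *a priori* bound and orders the two known *a posteriori* bounds. A $3\times4$ example shows that the theorem is sharp.

## 1 Introduction

Dimensionality reduction replaces data with a small number of features from which it can be approximately recovered. The features may be selected from the data or extracted as arbitrary vectors.

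Let $X$ be an $m\times n$ data matrix. A Hybrid Low Rank (**HLR**) representation uses features of both kinds:

$$X\approx SA_1+VA_2. \tag{1}$$

Here $S$ holds $r_1$ columns of $X$, $V$ holds $r_2$ arbitrary vectors, and $A_1,A_2$ are coefficient matrices. The combinatorial part of the problem is the choice of $S$.

### 1.1 Previous work and the current state of the art

**Heuristic search.** The A\* algorithm is due to Hart, Nilsson, and Raphael (1968), and its weighted version to Pohl (1970). The usual analysis of weighted A\* compares the returned node with an open node on an optimal path. See Pearl (1984) and Section 5 of Holte et al. (2019).

**Search over subsets.** Arai, Maung, and Schweitzer (2015) and Arai et al. (2016) applied these methods to column selection in the Frobenius norm. Related searches were later developed for outlier detection and for selection from a dictionary (Wan and Schweitzer 2021a; 2021b).

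**Hybrid low rank representation.** He et al. (2019) search for an HLR with the priority $f+\epsilon u$, where $f$ and $u$ are lower and upper estimates of the error. Their Theorem 3 bounds the error of the result. Its proof establishes that $f$ is monotone, assumes that the bound fails, and derives a strict inequality at every node of an optimal path. We know of no published simplification of that proof.

### 1.2 Our results

We study the algorithm of He et al. without modification. Our argument looks only at the fringe at the moment the algorithm stops.

**The main contributions.**

- A short, self-contained proof of the main theorem of He et al., including the fact that the algorithm returns a solution.
- A smaller *a priori* bound, and a proof that one of their *a posteriori* bounds never exceeds the other.
- An example showing that the theorem is sharp for every $\epsilon>0$.

## 2 Hybrid Low Rank representations

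We identify a set of column indices of $X$ with the matrix of those columns. The number of columns of $V$ is $|V|$, and $[A|B]$ denotes concatenation. Fix integers $0\le r_1\le n$ and $r_2\ge0$.

The error criterion $\Theta$ may be any nonnegative real function of $m\times n$ matrices. The error of a subset $S$ supplemented by $k$ arbitrary vectors is

$$E(S,k)=\inf_{A_1,\,A_2,\,|V|=k}\Theta(X-SA_1-VA_2). \tag{2}$$

We do not need the infimum to be attained. The optimal HLR error is

$$e^*=\min_{|S|=r_1}E(S,r_2),$$

and we fix a subset $S_*$ of size $r_1$ that attains this minimum.

## 3 HLR by heuristic search

This section restates the algorithm of He et al. (2019).

### 3.1 The subsets graph

The nodes are the subsets of at most $r_1$ columns. The root is the empty set, and the goals are the subsets of size $r_1$. The children of a non-goal node are obtained by adding one column to it.

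### 3.2 The heuristic search algorithm

The algorithm in Figure 1 maintains a fringe $L$ and a closed list $C$. Lines 4 and 5 *expand* the node $S$. A node never leaves $L\cup C$, and no node is expanded twice.

```
Input: X, r1, r2, and a priority function f'.
Start: L contains only the root, and C is empty.
1  while L is nonempty do
2      Pick S in L with least f'(S), preferring larger |S| in ties.
3      if |S| = r1 then return S.
4      Move S from L to C.
5      Add to L every child of S that is in neither L nor C.
```

Figure 1: Best-first search over subsets.

### 3.3 Heuristic functions

The priority is built from two functions:

$$u(S)=E(S,r_2),\qquad f(S)=E(S,\;r_1+r_2-|S|). \tag{3}$$

At a goal the two expressions coincide, and their value is the error of that goal.

## 4 The three variants of the algorithm

The Greedy, Optimal, and Suboptimal variants use $f'=u$, $f'=f$, and $f'=f+\epsilon u$, respectively. We number their guarantees as in He et al. (2019). The main one is Theorem 3.

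### 4.1 Proofs

**Theorem 1:** If $f'=u$, the algorithm returns a goal after exactly $r_1$ expansions.

**Theorem 2:** If $f'=f$, the algorithm returns a goal of error $e^*$.

**Theorem 3:** If $f'=f+\epsilon u$ with $\epsilon\ge0$, the algorithm returns a goal $S_{**}$. Its error $e^{**}=f(S_{**})$ satisfies

$$e^{**}\le e^*+\epsilon\,\bigl(u_{\max}-f(S_{**})\bigr), \tag{4}$$

where $u_{\max}$ is the maximum of $u$ over the final fringe.

**Proof of Theorem 3:** At any visit to Line 1, let $T$ be a largest subset of $S_*$ that belongs to $L\cup C$. One exists because the root qualifies. A closed subset of $S_*$ is not a goal, so it has a child contained in $S_*$, and that child is in $L\cup C$ by Line 5. By maximality $T$ is not closed, so $T\in L$. Thus the fringe is never empty at Line 1. Since only finitely many expansions are possible, a goal $S_{**}$ is returned.

Take $T$ from the last iteration. Every approximation built from $S_*$ and $r_2$ vectors $V$ is also built from $T$ and the $r_1+r_2-|T|$ vectors $[S_*\setminus T\,|\,V]$. Hence $f(T)\le e^*$. Line 2 picked $S_{**}$ while $T$ was available, so

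$$(1+\epsilon)\,e^{**}=f'(S_{**})\le f(T)+\epsilon\,u(T)\le e^*+\epsilon\,u_{\max}. \tag{5}$$

Subtracting $\epsilon e^{**}$ gives (4). ■

**Proof of Theorem 2:** Put $\epsilon=0$ in (4). No goal has error below $e^*$. ■

Theorem 1 is independent of the other two. For completeness we include the argument of He et al. in condensed form.

**Proof of Theorem 1:** Suppose that the picked node $S$ is not a goal and that no node in $L\cup C$ is larger. Its children are then all new, and they become the only largest nodes in $L$. Each child $S'$ has $u(S')\le u(S)$, since the added column may receive zero coefficients. As $S$ minimized $u$ over the old fringe, the tie rule makes the next pick a child of $S$. By induction from the root, the picks have sizes $0,1,\dots,r_1$. ■

**Remark on the final fringe.** Figure 1 leaves the returned node in $L$. Theorem 3 also holds if that node is removed before $u_{\max}$ is computed. Indeed, $f\le u$ because extra vectors may receive zero coefficients. Every $S$ in the final fringe therefore satisfies

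$$(1+\epsilon)\,u(S)\ge f'(S)\ge f'(S_{**})=(1+\epsilon)\,u(S_{**}).$$

So removing $S_{**}$ leaves the maximum unchanged if any node remains. If none remains, then $T=S_{**}=S_*$ and the solution is optimal.

### 4.2 *A priori* and *a posteriori* bounds

Let $f_{\min}$ be the minimum of $f$ over the final fringe, including the returned node. He et al. bound $e^{**}-e^*$ by the following quantities:

$$B_1=e^{**}-f_{\min},\qquad B_2=u(\emptyset)-f(\emptyset),$$

$$B_3=\epsilon\,u(\emptyset),\qquad B_4=\epsilon\,(u_{\max}-e^{**}).$$

The first two are valid for every priority. For $B_1$, the construction of $T$ did not depend on $f'$, and $f_{\min}\le f(T)\le e^*$. For $B_2$, zero coefficients give $u(S)\le u(\emptyset)$ for every $S$, and the argument for $f(T)\le e^*$ also gives $f(\emptyset)\le e^*$.

**Corollary 1:** If $f'=f+\epsilon u$ with $\epsilon\ge0$, then

$$e^{**}-e^*\le B_1\le B_4
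\qquad\text{and}\qquad
e^{**}-e^*\le\frac{\epsilon}{1+\epsilon}\,B_2\le B_3 .$$

**Proof:** Comparing $S_{**}$ with a fringe node that attains $f_{\min}$ gives $(1+\epsilon)e^{**}\le f_{\min}+\epsilon u_{\max}$. This is $B_1\le B_4$. Next, bounding $u(T)$ by $u(\emptyset)$ in (5) gives

$$(1+\epsilon)(e^{**}-e^*)\le\epsilon\,\bigl(u(\emptyset)-e^*\bigr)\le\epsilon B_2 .$$

The comparison with $B_3$ follows from $0\le B_2\le u(\emptyset)$. ■

In particular, the bound $\min(B_1,B_4)$ used by He et al. always equals $B_1$.

### 4.3 The bound is sharp

Fix $\epsilon>0$. We show by example that $B_4$ cannot be replaced by $cB_4$ for any constant $c<1$.

Let $\Theta$ be the spectral norm. By the Eckart–Young–Mirsky theorem, the least spectral distance from a matrix $M$ to a matrix of rank at most $k$ is the singular value $\sigma_{k+1}(M)$ (Mirsky 1960). If $P$ is the orthogonal projection onto the orthogonal complement of the span of $S$, it follows that

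$$E(S,k)=\sigma_{k+1}(PX).$$

To see this, note that $\|X-SA_1-VA_2\|\ge\|PX-PVA_2\|\ge\sigma_{k+1}(PX)$. Equality holds when $SA_1=X-PX$ and $VA_2$ is a best approximation of $PX$ of rank at most $k$.

Take $r_1=2$, $r_2=0$, $s>0$, and

$$X=(x_1,x_2,x_3,x_4)=\begin{pmatrix}\sqrt2&\sqrt2&s&s\\ \sqrt2&-\sqrt2&0&0\\ 0&0&1&-1\end{pmatrix}.$$

Then $XX^T=\operatorname{diag}(4+2s^2,\,4,\,2)$. At a single column $x$, the values $u^2$ and $f^2$ are the two eigenvalues of this quadratic form restricted to $x^\perp$:

| $x$ | Orthonormal basis of $x^\perp$ | Restricted form | $u$ | $f$ |
|---|---|---|---|---|
| $x_1,x_2$ | $(1,\mp1,0)/\sqrt2,\ \ (0,0,1)$ | $\operatorname{diag}(4+s^2,2)$ | $\sqrt{4+s^2}$ | $\sqrt2$ |
| $x_3,x_4$ | $(1,0,\mp s)/\sqrt{1+s^2},\ \ (0,1,0)$ | $\operatorname{diag}(4,4)$ | $2$ | $2$ |

Each goal spans a plane, and its squared error is the value of the form at a unit normal of that plane. So $\{x_1,x_2\}$ has error $\sqrt2$. Every other goal contains $x_3$ or $x_4$ and has error $2$. Hence $e^*=\sqrt2$.

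Given any $b>2-\sqrt2$, choose $s$ so that $\epsilon(\sqrt{4+s^2}-2)=b$. The nodes $\{x_1\}$ and $\{x_2\}$ have priority $\sqrt2+b+2\epsilon$, which exceeds $2+2\epsilon$. Every node containing $x_3$ or $x_4$ has priority $2+2\epsilon$. The algorithm therefore expands the root, expands $\{x_3\}$ or $\{x_4\}$, and returns a goal of error $2$. At that point $u_{\max}=\sqrt{4+s^2}$, so

$$e^{**}-e^*=2-\sqrt2,\qquad B_4=b.$$

Letting $b$ decrease to $2-\sqrt2$ proves the claim.

## 5 Relationship to previous work

**The original proof.** Besides the equality $f=u$ at goals, the proof of Theorem 3 in He et al. (2019) has three parts:

1. Their Lemma 1 shows that $f$ is monotone along paths.
2. Their Lemma 4 negates the theorem, rewrites the negation, and deduces a strict priority inequality along an entire optimal path.
3. A final argument about the order of selection yields a contradiction. It takes for granted that the path always meets the fringe.

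We replace the first part by the single inequality $f(T)\le e^*$. The underlying observation, that selected columns may be treated as unconstrained vectors, is theirs. The second part and the argument about the order of selection are no longer needed. The fact about the fringe is proved by the choice of $T$, which also shows that a goal is returned.

Our proof also uses less about the heuristics. With the final fringe of Figure 1, it applies to any tie rule and any functions $f,u$ that equal the error at goals, provided that $f\le e^*$ on the subsets of one optimal goal.

**Classical search.** The idea of comparing the returned node with one fringe node is classical, and (5) follows the pattern of the weighted A\* analysis. The node $T$ plays the role of the open node in Lemma 1 of Hart, Nilsson, and Raphael (1968). That lemma must also show that the node was reached at optimal cost. No such statement is needed for subsets, so maximal size suffices. Dechter and Pearl (1985) treat best-first search with general priorities, and additive guarantees appear in Harris (1974). Our proof invokes none of these results.

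The use of $f_{\min}$ as a certificate is standard (e.g., Hansen and Zhou 2007). The inequality $B_1\le B_4$ is analogous to a dominance result for weighted A\* in Appendix A of Holte et al. (2019).

These comparisons are with the original proof and the classical argument. We have not compared our proof with those of Wan and Schweitzer (2021a; 2021b), which concern other selection problems.

## 6 Concluding remarks

The accuracy guarantee for HLR search rests on one fact: the fringe always contains a subset of an optimal selection. Comparing that subset with the returned node proves the suboptimality bound and, at $\epsilon=0$, exact optimality. The example in Section 4.3 shows that both inequalities in the comparison can be arbitrarily close to equality at the same time.
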